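\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\BBP}{\mathbb{P}}
\newcommand{\BBE}{\mathbb{E}}
\newcommand{\clS}{\mathcal{S}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\MS}{\mathcal{M}(S)}

\title{A direct proof of the dimension-free\\
finite de Finetti bound in relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gavalakis, Johnson and Kontoyiannis showed that, for an exchangeable
vector of length $n$ with values in any measurable space, the law of
the first $k\leq n$ coordinates has relative entropy at most
$\log(n^k(n-k)!/n!)$ with respect to a mixture of i.i.d.\ laws.
We derive this, together with their bound $k(k-1)/(2(n-k+1))$,
in a few lines from the definitions. The proof keeps the counting step
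of the earlier argument, which is due to Freedman. It needs no
auxiliary randomness, no conditioning, no sampling bound, and no
theorem about relative entropy. We also show that, when the coordinates
carry distinct labels from $\{1,\ldots,n\}$, a mixture attains the
first bound exactly when it satisfies the inequality between measures
that Freedman's count produces.
\end{abstract}

\section{Exchangeability and mixtures}
\label{s:intro}

\noindent
{\bf Background. }
A random vector $X_1^n=(X_1,\ldots,X_n)$ is {\em exchangeable} if
reordering its coordinates does not change its law. By the theorems of
de Finetti~\cite{dF} and of Hewitt and Savage~\cite{HS}, an infinite
exchangeable sequence in a sufficiently regular space is a mixture of
independent and identically distributed (i.i.d.) sequences. For finite
vectors this can fail~\cite{D}. A {\em finite de Finetti theorem}
bounds the distance between the law $P_k$ of $X_1^k$ and a suitable
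mixture, in terms of $k$ and $n$.

\medskip

\noindent
{\bf Scope of this note. }
We give a direct proof of the two relative entropy bounds of Gavalakis,
Johnson and Kontoyiannis~\cite{GJK}, with the same constants and on
arbitrary measurable spaces. After multiplying out, the mixture in
question is an average of $n^k$ probability measures, at least
$n!/(n-k)!$ of which are equal to $P_k$. This bounds the density of
$P_k$, and hence the relative entropy.

The proof is shorter and has fewer prerequisites than any proof of these
bounds that we have seen. The gain is one of economy: the argument
in~\cite{GJK} is already short, and ours prunes it while keeping its
central inequality. Theorem~\ref{t:converse} and the remarks after it
show that an inequality of that form is itself a consequence of the
result being proved.

\medskip

\noindent
{\bf Notation. }
Let $(S,\clS)$ be a measurable space, and let $\MS$ be the set of
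probability measures on it, with the $\sigma$-algebra $\clF$ generated
by the evaluation maps $Q\mapsto Q(B)$, $B\in\clS$. Each probability
measure $\mu$ on $(\MS,\clF)$ defines a mixture of i.i.d.\ laws,
$$
M_{k,\mu}(A):=\int Q^k(A)\,d\mu(Q),\qquad A\in\clS^k.
$$
(The integrand is a product of evaluation maps when $A$ is a rectangle,
so it is measurable for all $A$ by the $\pi$-$\lambda$ theorem.)
For measures, $P\leq M$ means that $P(A)\leq M(A)$ for all measurable
$A$. The relative entropy between probability measures $P$ and $M$ is
$$
D(P\|M):=\int f\log f\,dM
$$
if $P$ has a density $f$ with respect to $M$, and $+\infty$ otherwise.
Logarithms are natural. We write $[n]=\{1,\ldots,n\}$ and,
for $1\leq k\leq n$,
$$
\alpha_{n,k}:=\frac{n!}{(n-k)!\,n^k}
=\prod_{i=0}^{k-1}\Big(1-\frac{i}{n}\Big).
$$

\section{Earlier finite de Finetti bounds}
\label{s:earlier}

\noindent
{\bf Total variation. }
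Freedman~\cite{F} compared sampling with and without replacement by
noting that $k$ independent uniform draws from $n$ objects are distinct
with probability $\alpha_{n,k}$. This count underlies the following
result.

\begin{theorem}[Diaconis and Freedman~\cite{DF}]
For every exchangeable $X_1^n$ with values in a measurable space, some
mixing measure $\mu_n$ satisfies
$$
\sup_{A\in\clS^k}|P_k(A)-M_{k,\mu_n}(A)|\leq\frac{k(k-1)}{2n},
\qquad 1\leq k\leq n.
$$
\end{theorem}

Here $\mu_n$ is the law of the empirical measure of $X_1^n$. In the
literature on mean-field limits, the theorem is commonly proved by
multiplying out the $k$th power of the empirical measure; see, e.g.,
Rougerie~\cite{R}. We borrow that expansion below. Carlier, Friesecke
and V\"ogler~\cite{CFV} identify the remainder in the
Diaconis--Freedman bound exactly.

\medskip

\noindent
{\bf Relative entropy. }
Bounds in relative entropy were obtained by information-theoretic
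methods in~\cite{GK,BGK} and, for finite alphabets, from Stam's
sampling bound~\cite{S} in~\cite{JGK}. For discrete spaces, Freedman's
count led to a bound that depends only on $n$ and $k$.

\begin{theorem}[Song, Attiah and Yu~\cite{SAY}]
\label{t:SAY}
If $X_1^n$ is exchangeable with values in a finite or countable set and
$k<n$, then $D(P_k\|M_{k,\mu_n})\leq\log(1/\alpha_{n,k})$ for some
mixing measure $\mu_n$.
\end{theorem}

Arbitrary spaces are treated in~\cite{GJK}, by two separate arguments.
Theorem~7.1 there is proved by representing $P_k$ as a mixture of urn
laws, and then applying the joint convexity of relative entropy and
Stam's bound. Theorem~7.2 there extends Theorem~\ref{t:SAY}. Its proof
introduces independent random indices, identifies the conditional law of
the resampled vector given the empirical measure, and uses Freedman's
count to reach the {\em domination inequality},
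\begin{equation}
\label{eq:dom}
\alpha_{n,k}P_k\leq M_{k,\mu_n}.
\end{equation}
It then appeals to the theorem that expresses relative entropy as a
supremum over finite partitions. Both arguments rely on a separate
measurability lemma.

More recently, Ye, Bergh and Datta~\cite[Section~2.1.2]{YBD}
quoted~\eqref{eq:dom} from these works and pointed out that it is a
bound on the max-divergence, and so controls all R\'enyi divergences.
Our passage from~\eqref{eq:dom} to relative entropy is the same standard
observation.

\section{A direct proof on abstract spaces}
\label{s:main}

The first statement combines Theorems~7.1 and~7.2 of~\cite{GJK}. The
second is a converse, and it is not used in the proof of the first.

\begin{theorem}[Gavalakis, Johnson and Kontoyiannis~\cite{GJK}]
\label{t:main}
Suppose $X_1^n$ is exchangeable, with values in an arbitrary measurable
space $(S,\clS)$. There is a single probability measure $\mu_n$ on
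$(\MS,\clF)$ such that, for all $1\leq k\leq n$,
\begin{equation}
\label{eq:main}
D(P_k\|M_{k,\mu_n})\leq\log\Big(\frac{n^k(n-k)!}{n!}\Big)
\leq\frac{k(k-1)}{2(n-k+1)}.
\end{equation}
If $k(k-1)<2n$, the middle expression is also at most
$-\log\big(1-\frac{k(k-1)}{2n}\big)$.
\end{theorem}

\begin{theorem}
\label{t:converse}
Suppose $X_1^n$ is exchangeable, with values in $(S,\clS)$, and that
there is a measurable labelling $\ell:S\to[n]$ for which
$\ell(X_1),\ldots,\ell(X_n)$ are almost surely distinct. Then, for each
$1\leq k\leq n$ and every probability measure $\mu$ on $(\MS,\clF)$,
$$
D(P_k\|M_{k,\mu})\geq\log\Big(\frac{n^k(n-k)!}{n!}\Big),
$$
with equality if and only if $\alpha_{n,k}P_k\leq M_{k,\mu}$.
\end{theorem}

\noindent
{\bf Remarks. }
\begin{enumerate}
\item
A uniformly random permutation of $[n]$ satisfies the assumptions of
Theorem~\ref{t:converse}, so the first inequality in~\eqref{eq:main} is
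sharp for all $n$ and $k$. The lower bound for this example is due to
Song, Attiah and Yu; see~\cite[Theorem~6.3]{GJK}. Its analogue in total
variation is~\cite[Proposition~31]{DF}. What Theorem~\ref{t:converse}
adds is the condition for equality.

\item
Theorem~\ref{t:main}, read purely as an existence statement, implies
that every exchangeable $X_1^n$ satisfies~\eqref{eq:dom} for some mixing
measure. Indeed, let $\sigma$ be an independent uniformly random
permutation of $[n]$. The pairs $(X_i,\sigma(i))$ form an exchangeable
vector in $S\times[n]$ with distinct labels. Whichever mixing measure
$\tilde\mu$ Theorem~\ref{t:main} supplies for this vector,
Theorem~\ref{t:converse} shows that it satisfies the domination
inequality. Restricting that inequality to events that do not involve
the labels gives $\alpha_{n,k}P_k\leq M_{k,\mu}$, where $\mu$ is the
image of $\tilde\mu$ under the measurable map
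$Q\mapsto Q(\,\cdot\times[n])$. So, in passing through~\eqref{eq:dom},
the proof below does not aim at a stronger property than the theorem
requires.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\mu_n$ be the law of $\hat P=\frac1n\sum_{i=1}^n\delta_{X_i}$.
This map is $\clF$-measurable because each evaluation
$\hat P(B)=\frac1n\sum_i\mathbf{1}_B(X_i)$ is a random variable. Write
$M=M_{k,\mu_n}$ and $\alpha=\alpha_{n,k}$. Multiplying out the product
measure $\hat P^k$ gives, for every $A\in\clS^k$,
$$
M(A)=\BBE\big[\hat P^k(A)\big]
=\frac{1}{n^k}\sum_{w\in[n]^k}
\BBP\big((X_{w_1},\ldots,X_{w_k})\in A\big)
\geq\alpha P_k(A),
$$
since, by exchangeability, each of the $n!/(n-k)!$ terms with distinct
indices equals $P_k(A)$. Hence $P_k$ has a density $f$ with respect to
$M$, and $f\leq1/\alpha$ holds $M$-almost everywhere, because
$1-\alpha f$ is a density of the nonnegative measure $M-\alpha P_k$.
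Therefore,
\begin{equation}
\label{eq:density}
D(P_k\|M)=\int f\log f\,dM\leq\int f\log\frac1\alpha\,dM
=\log\frac1\alpha.
\end{equation}
The two remaining estimates concern only the number $\alpha$:
$$
\log\frac1\alpha=\sum_{i=0}^{k-1}\log\Big(1+\frac{i}{n-i}\Big)
\leq\sum_{i=0}^{k-1}\frac{i}{n-k+1}=\frac{k(k-1)}{2(n-k+1)},
$$
and $\alpha=\prod_{i<k}(1-\frac in)\geq1-\sum_{i<k}\frac in
=1-\frac{k(k-1)}{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:converse}]
Write $M=M_{k,\mu}$ and $\alpha=\alpha_{n,k}$. We may assume that
$P_k\ll M$, since otherwise the relative entropy is infinite and the
domination inequality fails. Let $E\in\clS^k$ be the set of strings
whose $k$ labels are distinct, so that $P_k(E)=1$ and $M(E)>0$.
Lemma~\ref{l:birthday}, applied to the law of the label under $Q$, gives
$Q^k(E)\leq\alpha$ for every $Q\in\MS$. Hence $M(E)\leq\alpha$.

Let $M_E=M(\,\cdot\cap E)/M(E)$. As $P_k$ is concentrated on $E$, its
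density with respect to $M_E$ is $M(E)$ times its density with respect
to $M$. Thus,
$$
D(P_k\|M)=D(P_k\|M_E)+\log\frac{1}{M(E)}\geq\log\frac1\alpha.
$$
Relative entropy vanishes only between identical measures, so equality
forces $P_k=M_E$ and $M(E)=\alpha$. In that case
$\alpha P_k=M(\,\cdot\cap E)\leq M$. Conversely, if $\alpha P_k\leq M$,
then~\eqref{eq:density} applies and equality holds.
\end{proof}

\appendix
\section{Appendix}

The following classical fact is needed only for
Theorem~\ref{t:converse}. It is a case of Maclaurin's
inequality~\cite{HLP}, and we include the usual smoothing proof.

\begin{lemma}
\label{l:birthday}
For $1\leq k\leq n$, the probability that $k$ independent draws from a
distribution $q$ on $[n]$ are distinct is at most $\alpha_{n,k}$.
\end{lemma}

\begin{proof}
The probability is $k!\sum_{|I|=k}\prod_{i\in I}q_i$, where $I$ runs
over subsets of $[n]$. If $q$ is not uniform, choose $i,j$ with
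$q_i<1/n<q_j$. The probability has the form $a+b(q_i+q_j)+cq_iq_j$,
where $a,b,c\geq0$ depend only on the other masses. Replacing
$(q_i,q_j)$ by $(1/n,\,q_i+q_j-1/n)$ preserves their sum and increases
their product by $(1/n-q_i)(q_j-1/n)$, so the probability does not
decrease. Each such step increases the number of masses equal to $1/n$.
After finitely many steps $q$ is uniform, and the probability is then
$\alpha_{n,k}$.
\end{proof}

\end{document}
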